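\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Rounds of Matrix Inversion in Exact Parallel Kalman Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many rounds of state-sized matrix inversions are needed for Kalman filtering and smoothing over $n$ time steps in exact arithmetic. Prefix-sum smoothers use a number of rounds proportional to $\log n$. We give an algorithm that branches on matrix ranks and needs only $O(\log n/\log\log n)$ rounds, with $O(n)$ matrix operations arranged in depth $O(\log n)$. We prove a matching lower bound for matrix algorithms of logarithmic depth when the state and measurement dimensions are equal and exceed a fixed power of $n$. The bound allows arbitrary branching, constant matrices, and data-dependent scalars, and it holds even if only the last mean is required.
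\end{abstract}

\section{Introduction}

Parallel hardware does not treat all matrix operations alike. The entries of a matrix product can be formed independently, whereas Gaussian elimination on a $d\times d$ matrix goes through $d$ dependent stages. With the usual linear algebra routines, the span of an algorithm on large matrices is therefore governed by the number of inversions that must wait for each other. We call this the number of \emph{inversion rounds}.

The Kalman filter \cite{Kalman} and the Rauch--Tung--Striebel smoother \cite{RTS} need a number of rounds proportional to the number $n$ of time steps. S\"arkk\"a and Garc\'ia-Fern\'andez \cite{SG} wrote both as prefix sums and thereby reduced this number to $O(\log n)$. Their smoothing operator consists of sums and products. Their filtering operator also contains one inverse of the size of the state, so each level of the scan pays for an inversion.

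Later parallel smoothers also have logarithmically many levels of inversions or factorizations. They include the two-filter \cite{SG2}, square-root \cite{Yaghoobi}, and odd-even \cite{Gargir} smoothers. The same holds for cyclic reduction and related block tridiagonal solvers \cite{Heller,Schwan}. A fan-in argument shows that $\Omega(\log n)$ levels of operations are unavoidable, but it does not show that these levels must contain inversions. In fact, two rounds suffice when all transition matrices are invertible, by the Hamiltonian form of the Riccati recursion \cite{Vaughan,Anderson}. That form is unavailable for singular transition matrices, which arise from delays, resets, and moving-average noise.

The closest lower bounds that we know come from noncommutative algebra. Reutenauer \cite{Reutenauer} proved that the entries of the inverse of an $m\times m$ matrix of noncommuting variables need $m$ nested inversions; see \cite{Herbera,Hrubes} for consequences. These results concern one formula in indivisible variables. A filtering algorithm can also extract submatrices, assemble larger matrices, use traces, and branch on the data.

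Our contribution is to determine the number of rounds, up to a constant factor, for algorithms that have these additional abilities. We first give an exact algorithm that works in every state dimension and uses $O(\log n/\log\log n)$ rounds. It rests on a dichotomy: either many consecutive scan elements can be combined at once, or combining them lowers a rank substantially. We then prove that $(1-o(1))\log n/\log\log n$ rounds are necessary for algorithms of depth $O(\log n)$, provided that the state and measurement dimensions are equal and at least a fixed power of $n$. If the inverted matrices may be $w$ times larger than the state, both bounds become $\Theta(1+\log n/\log(w\log n))$. Finally, we consider invertible transition matrices. In large dimension, algorithms that invert only full-size matrices and have no free scalars can go below the bound only by inverting badly conditioned matrices.

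Section~\ref{sec:background} recalls the prefix-sum filter and defines the computational model. Section~\ref{sec:upper} presents the algorithm, Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Parallel Kalman filtering and smoothing}

We work with the model
\begin{equation}
x_k\mid x_{k-1}\sim\mathrm N(F_{k-1}x_{k-1},Q_{k-1}),\qquad
y_k\mid x_k\sim\mathrm N(H_kx_k,R_k),\qquad k=1,\ldots,n,
\end{equation}
where $n\ge2$ and $x_0\sim\mathrm N(m_0,P_0)$. The state has dimension $d$ and the measurement has dimension $n_y\le d$. The matrices $Q_{k-1}$, $R_k$, and $P_0$ are positive definite, and $F_{k-1}$ and $H_k$ are arbitrary. An \emph{instance} consists of the model parameters and the measurements. The filtering mean and covariance are denoted by $\overline x_k$ and $P_k$.

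An \emph{element} is a tuple $a=(A,b,C,\eta,J)$ with $C$ and $J$ symmetric positive semidefinite. The product $a_i\otimes a_j$ of \cite[Lemma~8]{SG} is the element with
\begin{equation}\label{eq:operator}
\begin{aligned}
A_{ij}&=A_jWA_i, & b_{ij}&=A_jW(b_i+C_i\eta_j)+b_j, & C_{ij}&=A_jWC_iA_j^\top+C_j,\\
&& \eta_{ij}&=A_i^\top W^\top(\eta_j-J_jb_i)+\eta_i, & J_{ij}&=A_i^\top W^\top J_jA_i+J_i,
\end{aligned}
\end{equation}
where $W=(I+C_iJ_j)^{-1}$. We also allow $A$ to be rectangular, with the other sizes chosen to match.

We use two facts from \cite[Theorems~3 and~6, Lemmas~7--10]{SG}. First, one round of inversions yields elements $a_1,\ldots,a_n$ such that the components $b$ and $C$ of $a_1\otimes\cdots\otimes a_k$ are $\overline x_k$ and $P_k$. Second, all smoothing means and covariances follow from the filtering results by one more round and a scan without inversions. Both stages invert matrices of order at most $d$ and take $O(n)$ matrix operations in depth $O(\log n)$.

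\subsection{Matrix programs}

\begin{defn}\label{def:program}
A \emph{program} is a finite list of real matrices. Each one is an input, a constant matrix, a \emph{free scalar} times an identity matrix, or a sum, product, transpose, or inverse of earlier ones. The matrices that are inverted are the \emph{pivots}. The \emph{depth} is the largest number of operations on a chain of dependencies, and the number of \emph{rounds} is the largest number of inversions on such a chain. A program \emph{solves} an instance if, for some values of the free scalars, all pivots are nonsingular and the designated outputs are correct.

An \emph{algorithm} for given $n$, $d$, and $n_y$ is a finite set of programs such that every instance is solved by at least one of them. Its depth and number of rounds are the maxima over its programs. It has \emph{width} $w$, a positive integer, if all pivots have order at most $wd$.
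\end{defn}

Constant matrices provide submatrices, permutations, and concatenation. The set of programs represents the leaves of a decision tree with arbitrary tests. Free scalars represent traces, determinants, norms, or any other numbers derived from the data, and computing them costs nothing. Only pivots are restricted in size.

Our bounds are expressed through
\begin{equation}\label{eq:rstar}
r^*=\min\{r\ge1:(w(r+1))^r\ge n\}
=\Theta\Big(1+\frac{\log n}{\log(2w\log_2 n)}\Big).
\end{equation}
For fixed $w$, we have $r^*=(1+o(1))\log n/\log\log n$.

\section{Filtering and smoothing in fewer rounds}\label{sec:upper}

The algorithm of this section has no free scalars. It branches only through \emph{pivoting}, which finds the rank of a computed matrix, selects a nonsingular submatrix of that order, and inverts it. We charge a round for this even when only the rank is used.

\subsection{Combining many elements at once}

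We associate with a sequence of elements the two-point boundary value problem
\begin{equation}\label{eq:bvp}
x_i=A_ix_{i-1}+b_i+C_i\lambda_i,\qquad
\lambda_{i-1}=A_i^\top\lambda_i+\eta_i-J_ix_{i-1}.
\end{equation}

\begin{lem}\label{lem:bvp}
Given $x_0$ and $\lambda_j$, equations \eqref{eq:bvp} for $i=1,\ldots,j$ have a unique solution. The resulting expressions for $x_j$ and $\lambda_0$ have the form \eqref{eq:bvp} with the element $a_1\otimes\cdots\otimes a_j$, for every bracketing of this product.
\end{lem}

If all $A_i$ are invertible, \eqref{eq:bvp} can be solved by shooting from the left end, which is the Hamiltonian method. The next lemma extends this by adding one unknown for each missing unit of rank.

\begin{lem}\label{lem:shoot}
Suppose that $A_1,\ldots,A_m$ are square, have a common order $p\le d$, and have nullities that sum to at most $wd$. Then all prefix products of $a_1,\ldots,a_m$ can be computed in three rounds of width $w$, with $O(m)$ operations in depth $O(1+\log m)$.
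\end{lem}

The nullities of the given elements may be large. However, it is enough that their ranks are close to each other. For elements with $d\times d$ matrices $A_i$, let $\rho_i=\rank A_i$, and let $\rho_i'$ be the rank of the component $A$ of $a_i\otimes a_{i+1}$. We fix $\mu=r^*+1$.

\begin{defn}
A run $a_1,\ldots,a_m$ of consecutive elements is \emph{flat} if $m=1$ or
\[
\max_{i\le m}\rho_i-\min_{i<m}\rho_i'\le d/\mu .
\]
\end{defn}

\begin{lem}\label{lem:flat}
Suppose that the matrices $A_i$ have been pivoted and the products $a_i\otimes a_{i+1}$ have been formed. Then all prefix products of a flat run of length $m\le w\mu$ can be computed within the bounds of Lemma~\ref{lem:shoot}.
\end{lem}

\subsection{Grouping by rank}

The scan is recursive. Given more than one element, it proceeds as follows.
\begin{enumerate}
\item Compute all $\rho_i$, all $a_i\otimes a_{i+1}$, and all $\rho_i'$.
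\item Divide the sequence into groups from left to right. Close a group as soon as it has $w\mu$ elements or is no longer flat. The last group may remain unfinished.
\item Compute the prefix products in each group. For this, apply Lemma~\ref{lem:flat} to the group without its last element, and append that element by \eqref{eq:operator}.
\item Apply the scan to the sequence of group products.
\item Multiply each prefix within a group, from the left, by the product of all preceding groups.
\end{enumerate}

\begin{thm}\label{thm:upper}
For all $n$, $d$, $n_y\le d$, and $w$, this scan gives an algorithm of width $w$ that computes all filtering and smoothing means and covariances exactly in at most $14r^*+9$ rounds. It uses $O(n)$ operations on matrices of order $O(wd)$ and has depth $O(\log n)$.
\end{thm}

The results of this section are proved in Appendix~\ref{app:upper}. Suppose that $w=1$, that a matrix product has span $t_\times$, and that pivoting has span $t_{\rm inv}$. The matrix computations then have span $O(t_\times\log n+t_{\rm inv}\log n/\log\log n)$, compared with $O((t_\times+t_{\rm inv})\log n)$ in \cite{SG}. This count leaves out the integer bookkeeping of step~2.

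\section{Lower bounds}\label{sec:lower}

\subsection{A model that evaluates a tree}\label{sec:model}

Let $r\ge0$, $M\ge3$, $n\ge2M^r$, and $n_y=d\ge r+1$. Take the complete $M$-ary tree of height $r$, in which the leaves have height $0$. It has fewer than $n$ vertices. We assign them to the last time steps in post-order, so that the root $o$ comes at time $n$. The state is divided into \emph{registers} $0,\ldots,r$ of dimension $N=\lfloor d/(r+1)\rfloor$, and any remaining coordinates are never observed. The filter will use the registers as in the evaluation of an expression tree \cite{Sethi}.

We set $m_0=0$, $P_0=I$, and $R_k=I$. We also set $F_{k-1}=Q_{k-1}=I$ and $H_k=0$, with the following exceptions when time $k$ carries a vertex $v$ of height $h$.
\begin{itemize}
\item The first $N$ rows of $H_k$ select register $h$.
\item The matrix $X_v-\nu_vI$ is added to the block of $Q_{k-1}$ that belongs to register $h$.
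\item If $v\ne o$, then $F_k$ adds register $h$ to register $h+1$, sets register $h$ to zero, and leaves the rest unchanged.
\end{itemize}
Here the $\nu_v$ are constants, and the $X_v$ are the $N\times N$ diagonal blocks of a real symmetric matrix $X$. Let $\Omega$ be the open set of those $X$ for which every $X_v-\nu_vI$ is positive definite. Define
\begin{equation}\label{eq:tree}
S_v=X_v-\sum_{u\text{ child of }v}S_u^{-1},\qquad \Gamma(X)=I-S_o^{-1}.
\end{equation}

\begin{lem}\label{lem:model}
The constants $\nu_v$ can be chosen so that, for all $X\in\Omega$, the block of $P_n$ for register $r$ is $\Gamma(X)$. If $y_1=\cdots=y_{n-1}=0$ and $y_n=(z,0)$ with $z\in\mathbb R^N$, then register $r$ of $\overline x_n$ is $\Gamma(X)z$.
\end{lem}

\subsection{Number of rounds}

\begin{thm}\label{thm:lower}
Consider an algorithm of width $w$ and depth at most $\Delta$ that computes $P_n$ or $\overline x_n$ in at most $r$ rounds. If $n_y=d\ge13n^3\,64^\Delta$, then
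\begin{equation}\label{eq:lower}
n<2\big(2w(r+1)+2\big)^r.
\end{equation}
In particular, $r\ge r^*/3$, and $r\ge(1-o(1))\log n/\log\log n$ for fixed $w$.
\end{thm}

Lemma~\ref{lem:model} and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}. The theorem covers smoothers, since filtering and smoothing agree at time $n$. For $\Delta=O(\log n)$, the required dimension is polynomial in $n$, and the bound matches Theorem~\ref{thm:upper} for every $w$. The theorem also applies to any method that works in all dimensions with a depth that depends only on $n$, however large that depth is.

\subsection{Invertible transition matrices}

The transition matrices in Section~\ref{sec:model} include singular ones, and all of them satisfy $F_k^2=F_k$. We now replace each $F_k$ by $F_k+\sigma I$ with $\sigma>0$, set the measurements to zero, and call the result the instance $(X,\sigma)$. Its transition matrices are invertible, with condition numbers $O(1/\sigma)$. As $\sigma\to0$, the pivots of the sequential filter and of the filter in \cite{SG} converge to nonsingular matrices. The next theorem shows that this fails for programs with few rounds.

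\begin{thm}\label{thm:cond}
Let $e\ge1$ be an integer, $M=2ew(r+1)+2$, and $n\ge2M^r$. Let $n_y=d$ be sufficiently large in terms of $n$ and $\Delta$. Consider finitely many programs without free scalars, with depth at most $\Delta$, at most $r$ rounds, and pivots of orders between $d$ and $wd$. Then there are $X\in\Omega$ and $c>0$ with the following property. For all sufficiently small $\sigma>0$, each of these programs that computes $P_n$ on the instance $(X,\sigma)$ has a pivot with condition number at least $c\sigma^{-e}$.
\end{thm}

The proof is in Appendix~\ref{app:cond}. For fixed $w$ and $r$, the exponent $e$ can be taken proportional to $n^{1/r}$. Thus, within this class of programs, ill conditioning is shared by every constant-round substitute for the Hamiltonian method. Keeping the exponent bounded requires $(1-o(1))\log n/\log\log n$ rounds.

\section{Conclusion and Discussion}\label{sec:conclusion}

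We have shown that the $O(\log n)$ inversion rounds of the prefix-sum Kalman smoother can be reduced by a factor of order $\log\log n$, without changing the order of its operation count or depth. For exact matrix algorithms of logarithmic depth in polynomially large dimension, no further asymptotic reduction is possible.

The improvement is asymptotic, and the constants in Theorem~\ref{thm:upper} give no gain at practical values of $n$. The algorithm relies on exact rank decisions, and we make no claim about its behavior in floating-point arithmetic.

Some relation between dimension and depth is necessary in Theorem~\ref{thm:lower}. A program whose depth may grow freely with $d$ can work on single entries and apply Cramer's rule in one round. We have not optimized the required dimension, and the lower bounds say nothing about small states. They also do not cover approximate methods, or matrix square roots and triangular factors as primitive operations. Extending them to the primitives of \cite{Yaghoobi,Gargir} and finding the leading constant are open problems.

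\appendices

\section{}\label{app:upper}

This appendix contains the proofs for Section~\ref{sec:upper}.

\subsection{Proof of Lemma~\ref{lem:bvp}}

For $j=2$, substituting the equations for $x_1$ and $\lambda_1$ into each other gives
\begin{align*}
(I+C_1J_2)x_1&=A_1x_0+b_1+C_1\eta_2+C_1A_2^\top\lambda_2,\\
(I+J_2C_1)\lambda_1&=A_2^\top\lambda_2+\eta_2-J_2b_1-J_2A_1x_0 .
\end{align*}
The matrix $C_1J_2$ has nonnegative eigenvalues, so there is exactly one solution $(x_1,\lambda_1)$. Inserting it into the equations for $x_2$ and $\lambda_0$ gives \eqref{eq:operator}. The matrices $WC_1$ and $W^\top J_2$ are symmetric positive semidefinite, so the result is an element. For general $j$, we eliminate the interior pairs one at a time, in any order. The final affine map determines its element, so the order does not matter.

\subsection{Proof of Lemma~\ref{lem:shoot}}

In the first round we pivot every $A_i$. Let the columns of $Y_i$ be the unit vectors of the rows outside the selected submatrix. Let the rows of $Z_i$ be the unit vectors of the columns outside it. In $\hat A_i=A_i+Y_iZ_i$, the Schur complement of the selected submatrix is the identity. Hence $\hat A_i^{-1}$ is available without another inversion.

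Equations \eqref{eq:bvp} are equivalent to the forward recursion
\begin{equation}\label{eq:forward}
\lambda_i=\hat A_i^{-\top}\big(\lambda_{i-1}-\eta_i+J_ix_{i-1}+Z_i^\top u_i\big),\qquad
x_i=A_ix_{i-1}+b_i+C_i\lambda_i,
\end{equation}
together with the constraints $u_i=Y_i^\top\lambda_i$. The vector $u=(u_1,\ldots,u_m)$ has at most $wd$ entries. Recursion \eqref{eq:forward} maps $(x_{i-1},\lambda_{i-1},u,1)$ linearly to $(x_i,\lambda_i,u,1)$. An ordinary scan of matrix products \cite{Ladner} therefore expresses all $(x_i,\lambda_i)$ as affine functions of $(x_0,\lambda_0,u)$. This scan and the stacking of the constraints into one matrix take $O(m)$ operations in depth $O(1+\log m)$.

Fix $j\le m$ and prescribe $x_0$ and $\lambda_j$. The first $j$ constraints and the prescribed value of $\lambda_j$ form a square system in $(\lambda_0,u_1,\ldots,u_j)$ of order at most $2wd$. It is nonsingular by Lemma~\ref{lem:bvp}. If its order exceeds $wd$, we pivot its first $wd$ columns and then invert the Schur complement. Two rounds of width $w$ thus suffice. The solution expresses $(x_j,\lambda_0)$ in terms of $(x_0,\lambda_j)$, and Lemma~\ref{lem:bvp} identifies the coefficients with the $j$th prefix product. All $j$ are treated in parallel, with $O(1)$ operations each.

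\subsection{Proof of Lemma~\ref{lem:flat}}

Let $p=\max_i\rho_i$. Pivoting gives a factorization $A_i=U_iV_i$, which we pad with zeros to inner dimension $p$. By \eqref{eq:operator}, $a_i=a_i'\otimes a_i''$ with
\[
a_i'=(V_i,0,0,\eta_i,J_i),\qquad a_i''=(U_i,b_i,C_i,0,0).
\]
The element $\tilde a_i=a_i''\otimes a_{i+1}'$ has the $p\times p$ matrix $\tilde A_i=V_{i+1}(I+C_iJ_{i+1})^{-1}U_i$, and the inverse in it is already known. The component $A$ of $a_i\otimes a_{i+1}$ is $U_{i+1}\tilde A_iV_i$, so $\rank\tilde A_i\ge\rho_i'$. By flatness, the nullities of the $\tilde A_i$ sum to at most $w\mu\cdot d/\mu=wd$. We apply Lemma~\ref{lem:shoot} to the $\tilde a_i$ and use
\[
a_1\otimes\cdots\otimes a_j=a_1'\otimes(\tilde a_1\otimes\cdots\otimes\tilde a_{j-1})\otimes a_j'' .
\]
The two outer products have $W=I$ and need no inversion.

\subsection{Proof of Theorem~\ref{thm:upper}}

Correctness follows from associativity. At each level of the recursion, step~1 takes two rounds, step~3 takes four, and step~5 takes one.

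To count the levels, give an element whose component $A$ has rank $\rho$ the weight $(w\mu)^{\mu\rho/d}$. Let $\Pi$ be the total weight of all elements except the last. By \eqref{eq:operator} and associativity, the rank for a group product is at most every $\rho_i$ and every $\rho_i'$ inside the group. Consider a group other than the last. If it has $w\mu$ elements, each of them weighs at least as much as the product. Otherwise it is not flat, and one of its elements alone weighs at least $w\mu$ times as much as the product. Thus each level divides $\Pi$ by at least $w\mu$.

Initially, $\Pi<n(w\mu)^\mu\le(w\mu)^{r^*+\mu}$. After at most $r^*+\mu=2r^*+1$ levels we have $\Pi<1$, so only one element remains. With the two rounds for the initial and smoothing elements, the total is at most $7(2r^*+1)+2$.

Every group except the last has at least two elements, so the total number of operations is $O(n)$. Each level has depth $O(\log\min\{n,w\mu\})$. This gives total depth $O(\log n)$ if $r^*=1$. If $r^*\ge2$, the same follows from $(wr^*)^{r^*-1}<n$.

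\section{}\label{app:lower}

This appendix proves Lemma~\ref{lem:model} and Theorem~\ref{thm:lower}. We first show that a correct formula remains correct, up to an error of small rank, when its scalar entries are replaced by matrices. We then find a matrix point at which the formula is finite but $\Gamma$ has a pole of full rank.

\subsection{Proof of Lemma~\ref{lem:model}}

Every prediction and update keeps the covariance block diagonal with respect to the registers. Suppose that the observed register has predicted covariance $S-I$. Then its innovation covariance is $S$, and both its gain and its updated covariance equal $I-S^{-1}$.

Let $v$ have height $h$. The registers added to register $h$ since it was last cleared, or since the start, are those of the children of $v$. By induction, the innovation covariance at $v$ is therefore
\[
X_v-\nu_vI+\sum_{u\text{ child of }v}(I-S_u^{-1})+c_vI .
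\]
Here $c_v$ counts the identity covariances contributed by the prior and the noises, and it does not depend on $X$. Taking $\nu_v$ to be $c_v$ plus the number of children gives \eqref{eq:tree}. Both claims follow by taking $v=o$.

\subsection{Formulas and their evaluation at matrix points}

A \emph{formula} is an expression tree in $X$, constant matrices, and possibly free scalars, built with sums, products, and inverses. Its \emph{size} is the number of occurrences of $X$ and of free scalars. The round of a pivot is one plus the largest number of nested inversions inside it.

A formula without free scalars can be evaluated at \emph{level} $L$. Each entry of $X$ becomes an arbitrary complex $L\times L$ block, with no symmetry imposed, and each constant $B$ becomes the Kronecker product $B\otimes I_L$. In this appendix, $\otimes$ denotes only Kronecker and tensor products. Points $\xi$ and $\zeta$ of levels $m$ and $m'$ have a blockwise direct sum $\xi\oplus\zeta$ of level $m+m'$. After a fixed reordering of coordinates, the value of a formula at $\xi\oplus\zeta$ is the direct sum of its two values.

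We use the standard linearization of formulas; see, for example, \cite{Hrubes}. If $\Psi$ has $m$ occurrences of $X$, there are constants $B,D$ and a square pencil
\begin{equation}\label{eq:pencil}
\Lambda(X)=\Lambda_0+\sum_{t=1}^mU_tXV_t
\end{equation}
such that $\Lambda$ is nonsingular and $\Psi=B\Lambda^{-1}D$ wherever $\Psi$ is defined, at every level. A constant uses $\Lambda=I$, and a sum uses the direct sum of the pencils. For $X$ itself, a product, and an inverse, one uses respectively
\[
\begin{pmatrix}I&-X\\0&I\end{pmatrix},\qquad
\begin{pmatrix}\Lambda'&-D'B''\\0&\Lambda''\end{pmatrix},\qquad
\begin{pmatrix}\Lambda&D\\B&0\end{pmatrix}.
\]
We call the last matrix the \emph{bordered pencil} of $\Psi$. Wherever $\Psi$ is defined, its rank is the order of $\Lambda$ plus $\rank\Psi$.

The proof of the next lemma is a first-order argument of the kind used for spaces of bounded rank \cite{Flanders} and for locally linearly dependent operators \cite{Bresar}.

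\begin{lem}\label{lem:transfer}
If a pencil \eqref{eq:pencil} has rank at most $\rho$ for all complex symmetric $X$, then it has rank at most $L\big(\rho+\binom m2\big)$ at every point of level $L$.
\end{lem}

\begin{IEEEproof}
We may assume that $\rho$ is the maximal rank. Let $\nu$ be the corresponding nullity. Among symmetric $X$ with $\rank\Lambda(X)=\rho$ and vectors $z\in\ker\Lambda(X)$, choose a pair that maximizes the dimension $p$ of $\mathcal V=\operatorname{span}\{V_1z,\ldots,V_mz\}$. Translate so that this $X$ is zero. Replace the $V_t$ by invertible linear combinations, and the $U_t$ by the dual combinations, so that $V_1z,\ldots,V_pz$ are independent and $V_tz=0$ for $t>p$.

Let $\mathcal U$ be the sum of the ranges of $U_1,\ldots,U_p$, and let
\[
\mathcal U'=\Big\{\sum_{t\le p}U_tYV_tz:\ Y=Y^\top\Big\}\subseteq\mathcal U .
\]
The vectors $f_t=YV_tz$, $t\le p$, can be prescribed freely subject to $(V_sz)^\top f_t=(V_tz)^\top f_s$. Hence $\dim\mathcal U'\ge\dim\mathcal U-\binom p2$.

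For symmetric $Y$, the matrix $\Lambda(\tau Y)$ has constant rank near $\tau=0$. Every vector of $\ker\Lambda_0$ therefore extends to an analytic curve of kernel vectors. For such a curve $z(\tau)=z+\tau z'+\cdots$, we have
\begin{equation}\label{eq:tangent}
\Lambda_0z'=-\sum_{t\le p}U_tYV_tz .
\end{equation}
Adding $\tau$ times another kernel curve shows that every solution $z'$ of \eqref{eq:tangent} occurs. Thus $\mathcal U'$ lies in the range of $\Lambda_0$, its preimage $\mathcal W$ has dimension $\nu+\dim\mathcal U'$, and every $z'\in\mathcal W$ occurs for some $Y$.

Let $t>p$. By the maximality of $p$, the vectors $V_1z(\tau),\ldots,V_pz(\tau),V_tz(\tau)/\tau$ are dependent. Letting $\tau\to0$ gives $V_t\mathcal W\subseteq\mathcal V$. The subspace $\mathcal W'\subseteq\mathcal W$ on which all $V_t$ with $t>p$ vanish thus has codimension at most $p(m-p)$.

At any point of level $L$, the pencil maps $\mathcal W'\otimes\mathbb C^L$ into $\mathcal U\otimes\mathbb C^L$. Its nullity is therefore at least
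\[
L(\dim\mathcal W'-\dim\mathcal U)\ge L\Big(\nu-\binom p2-p(m-p)\Big)\ge L\Big(\nu-\binom m2\Big).
\]
\end{IEEEproof}

\subsection{A singular point at which all pivots are nonsingular}

We need Amitsur's theorem \cite[Sec.~3.2]{Rowen}. It states that finitely many $L\times L$ matrices whose entries are independent indeterminates lie, together with the complex scalars, in a division subring of the $L\times L$ matrices over the field of rational functions. By block elimination, a matrix whose blocks lie in this subring has rank divisible by $L$. If the matrix is invertible, the blocks of its inverse also lie in the subring. The use of this divisibility to round ranks comes from the regularity lemma of \cite{IQS}; see also \cite{Derksen}.

\begin{lem}\label{lem:pole}
Consider the tree of Section~\ref{sec:model}. Let $\Phi$ be a formula without free scalars that is defined at some point of level $1$. Suppose that it has at most $r$ rounds and pivots of order at most $K=(M-2)N$. Then there is a point of some level at which $\Phi$ is defined, $S_v$ is nonsingular for all $v\ne o$, and $S_o=0$.
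\end{lem}

\begin{IEEEproof}
For $0\le h\le r$ and $0\le\rho\le N$, let $\mathcal Z_L(h,\rho)$ be the set of points of level $L$ at which $S_v$ is nonsingular for all $v$ of height below $h$, and $\rank S_v\le\rho L$ for all $v$ of height $h$. Call $(h,\rho)$ \emph{good} if some $\mathcal Z_L(h,\rho)$ contains a point at which all pivots of rounds at most $h$ are nonsingular. We must show that $(r,0)$ is good.

The pair $(0,0)$ is good, by taking $X=0$. Every pair $(h,N)$ is good, by taking a generic point of level $1$. It remains to show that if $(h-1,0)$ and $(h,\rho)$ are good and $\rho\ge1$, then $(h,\rho-1)$ is good. Let $\xi$ and $\zeta$ be the respective witnesses, of levels $m$ and $m'$. Taking direct sums of copies, we may assume that $m'=Km$. Put $L=m+m'$.

\emph{Step 1: the pivots near $\xi\oplus\zeta$.} At $\xi\oplus\zeta$, all pivots of rounds below $h$ are nonsingular. A pivot of round $h$ is nonsingular on the summand $\zeta$, so its nullity is at most $Km<L$. Both properties hold in a neighborhood of this point.

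\emph{Step 2: this neighborhood meets $\mathcal Z_L(h,\rho-1)$.} Let $v$ have height $h$ and children $u_1,\ldots,u_M$. Superscripts denote values at $\xi$ and $\zeta$. Choose $D$ of rank at most $m'$ such that $\rank(S_v^\zeta-D)\le(\rho-1)m'$. Since $m'=(M-2)Nm$, we can write $D=\sum_{i=3}^M\gamma_i\beta_i$, where $\gamma_i$ has $Nm$ columns and $\beta_i$ has $Nm$ rows. Set
\[
\beta_1=-\sum_{i\ge3}\beta_i,\qquad\gamma_1=0,\qquad\beta_2=0,\qquad\gamma_2=-\sum_{i\ge3}\gamma_i ,
\]
and let $\alpha_1=1-M$ and $\alpha_i=1$ for $i\ge2$. The $\alpha_i$, the $\beta_i$, and the $\gamma_i$ each sum to zero. Define
\[
T_i(t)=\begin{pmatrix}\alpha_iI+t^2X_v^\xi/M&\beta_i\\ \gamma_i&(S_{u_i}^\zeta)^{-1}+\gamma_i\beta_i\end{pmatrix},\qquad
E_t=\begin{pmatrix}tI&0\\0&I\end{pmatrix}.
\]
The Schur complement of the upper left block of $T_i(0)$ is $(S_{u_i}^\zeta)^{-1}$. Therefore $T_i(t)$ is nonsingular for small $t$, and
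\[
E_tT_i(t)^{-1}E_t\to0\oplus S_{u_i}^\zeta\qquad(t\to0).
\]
The limit is the value of $S_{u_i}$ at $\xi\oplus\zeta$. We change only the blocks $X_{u_i}$, in such a way that $S_{u_i}=E_tT_i(t)^{-1}E_t$. For small $t\ne0$ these matrices are nonsingular, and
\[
S_v=X_v^\xi\oplus X_v^\zeta-E_t^{-1}\Big(\sum_iT_i(t)\Big)E_t^{-1}=0\oplus(S_v^\zeta-D).
\]
Doing this for every $v$ of height $h$ gives points of $\mathcal Z_L(h,\rho-1)$ that converge to $\xi\oplus\zeta$.

\emph{Step 3: rounding the nullity.} The set $\mathcal Z_L(h,\rho-1)$ has the following rational parametrization. Choose nonsingular $S_v$ at heights below $h$. At height $h$, write $S_v$ as a product of two arbitrary matrices with inner dimension $(\rho-1)L$. Recover the corresponding $X_v$ from \eqref{eq:tree}, and choose all other blocks of $X$ freely.

Now let all entries of these parameters be independent indeterminates. By Steps~1 and~2, the pivots of rounds below $h$ are nonsingular, and those of round $h$ have nullity less than $L$. By Amitsur's theorem, these nullities are divisible by $L$, so they are zero. A generic complex value of the parameters shows that $(h,\rho-1)$ is good.
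\end{IEEEproof}

\subsection{Removing the free scalars}

We use a standard consequence of cell decomposition \cite{BCR}. If the projection of a semialgebraic set has nonempty interior, then the set contains the graph of a smooth function on a nonempty open subset of that projection.

\begin{lem}\label{lem:core}
Let $\Phi$ be a formula of size at most $s$, with at most $r$ rounds and pivots of order at most $(M-2)N$. Suppose that, for every $X$ in a nonempty open subset of $\Omega$, some values of the free scalars make $\Phi$ defined and $\rank(\Phi-\Gamma(X))\le s$. Then $N\le3(s+n)^2$.
\end{lem}

\begin{IEEEproof}
After shrinking the open set, we can choose the scalars as a smooth function $\theta(X)$ whose Jacobian has constant rank $q\le s$. Fix a point $X^0$ of this set, and replace the scalars by the constants $\theta(X^0)$. The formula $\Psi=\Phi-\Gamma$ has at most $m=s+n$ occurrences of $X$. It is defined and has rank at most $s$ on the level set of $\theta$ through $X^0$.

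This level set is a manifold of codimension $q$, so some $q$ coordinate directions are transversal to it. Each coordinate direction is a symmetric matrix of rank at most two. Hence every real symmetric $X$ near $X^0$ differs from a point of the level set by a matrix of rank at most $2s$. Such a difference changes the bordered pencil of $\Psi$ by a matrix of rank at most $2sm$. Near $X^0$, the rank of the bordered pencil thus exceeds the order of $\Lambda$ by at most $s+2sm$. Minors are polynomials, so the same holds for all complex symmetric $X$. Lemma~\ref{lem:transfer} now gives
\[
\rank\Psi\le L\Big(s+2sm+\binom m2\Big)\le3m^2L
\]
at every point of level $L$ at which $\Psi$ is defined.

Take the point of Lemma~\ref{lem:pole} and add $tI$ to $X_o$. Then $\Psi=\Phi-I+t^{-1}I$, where $\Phi$ stays bounded as $t\to0$. For small $t\ne0$ this matrix has rank $NL$, so $N\le3m^2$.
\end{IEEEproof}

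\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that \eqref{eq:lower} fails, and take the model of Section~\ref{sec:model} with $M=2w(r+1)+2$. Since $d\le2(r+1)N$, all pivots have order at most $(M-2)N$. We use the instances of Lemma~\ref{lem:model}, with $z=0$ if the output is $P_n$. Each program solves a semialgebraic set of them, so one program solves a nonempty open set.

Unfold its output into a tree with at most $\ell=2^\Delta$ leaves, move the transposes to the leaves, and select register $r$ with constant matrices. Each input contributes at most one occurrence of $X=X^\top$. If the output is $P_n$, this formula satisfies the hypotheses of Lemma~\ref{lem:core} with $s=\ell$.

If the output is $\overline x_n$, the formula equals $\Gamma(X)z$. Choose its free scalars smoothly in $(X,z)$, and differentiate with respect to $z$ at a fixed value of $z$. A change $\delta Z$ of one leaf changes the output, to first order, by $\pm B\,\delta Z\,B'$. Here $B$ and $B'$ are products of at most $\Delta$ subformulas, apart from constants. For a leaf $z$, the factor $B'$ is a scalar. A leaf $z^\top$ or a free scalar contributes a matrix of rank at most one to the Jacobian. Consequently, $\Gamma(X)$ differs by rank at most $\ell$ from a sum of at most $\ell$ terms $\beta B$, in which we treat each $\beta$ as a new free scalar. This sum has no new pivots, and its size is at most $\ell(1+\Delta\ell)\le2\ell^3$.

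In both cases, Lemma~\ref{lem:core} gives $N\le3(2\ell^3+n)^2\le12n^2\ell^6$. Since $r+1\le n$, we obtain $d<(r+1)(N+1)\le13n^3\ell^6$, which contradicts the assumption on $d$.

Finally, \eqref{eq:lower} and $n\ge2$ imply $r\ge1$. Then $n<(6w(r+1))^r\le(w(3r+1))^{3r}$, which gives both of the stated consequences.

\section{}\label{app:cond}

This appendix proves Theorem~\ref{thm:cond}. We convert a program with moderately conditioned pivots into a formula for $\sigma=0$ with larger pivots. The inversion of matrix Laurent series through block Toeplitz systems is classical; see \cite{Avrachenkov}.

Let $\mathbb K$ be the field generated by the entries of all constants in the programs. Choose $X\in\Omega$ whose upper triangular entries are algebraically independent over $\mathbb K$. A program that solves $(X,\sigma)$ for only finitely many $\sigma$ solves none of these instances for small $\sigma$. Any other program is correct as an identity of rational functions of $\sigma$. Fix such a program and unfold it into a tree with at most $\ell=2^\Delta$ leaves.

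For a matrix $G$ in this tree, let $\ord G$ be the lowest power of $\sigma$ in its Laurent expansion. As $\sigma\to0$, the condition number of a pivot $G$ is within constant factors of $\sigma^{\ord G+\ord G^{-1}}$. It is therefore enough to derive a contradiction from the assumption that every pivot satisfies
\begin{equation}\label{eq:ord}
\ord G+\ord G^{-1}\ge1-e .
\end{equation}

We first bound the orders independently of $d$. Linearize a pivot $G$ as in \eqref{eq:pencil}, with $\sigma I_d$ as the variable. This writes $\det G$ as a ratio of two polynomials of degree at most $\ell d$, so $|\ord\det G|\le\ell d$. As $G$ has at least $d$ rows, both $\ord G$ and $\ord G^{-1}$ are at most $\ell$. By \eqref{eq:ord}, both are at least $1-e-\ell$. The orders of all matrices in the tree are thus bounded below in terms of $\Delta$ and $e$.

We claim that the coefficient of $\sigma^j$ in any matrix of the tree is given by a formula in $X$ with constants in $\mathbb K$. This formula has no more rounds than that matrix, its pivots have order at most $ewd$, and its size is bounded in terms of $\Delta$, $e$, and $j$. We argue by induction over the tree, with the transposes moved to the leaves. The claim is immediate for inputs and sums. For products it follows by convolution, using the lower bound on the orders.

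For an inverse, put $\tilde G=\sigma^{-\ord G}G$. By \eqref{eq:ord}, $\sigma^{e-1}\tilde G^{-1}$ is a power series. The congruence
\[
\tilde G\,Y\equiv\sigma^{e-1}I\pmod{\sigma^e}
\]
therefore has a polynomial solution $Y$ of degree less than $e$. It is a consistent linear system whose block Toeplitz matrix has order at most $ewd$. We obtain one solution by inverting a single maximal nonsingular submatrix. Then $\tilde GY=\sigma^{e-1}(I-\sigma Z)$ for a power series $Z$, and
\[
\tilde G^{-1}=\sigma^{1-e}\,Y\sum_{i\ge0}(\sigma Z)^i .
\]
No further inversion is needed, which proves the claim.

The covariance $P_n$ is continuous at $\sigma=0$. By Lemma~\ref{lem:model}, the constant coefficient of its block for register $r$ is $\Gamma(X)$. The claim gives a formula for this coefficient with at most $r$ rounds and pivots of order at most $ewd\le(M-2)N$. Its size $s$ is bounded in terms of $n$ and $\Delta$, because $e\le n$ whenever $r\ge1$, and there are no pivots if $r=0$. By the algebraic independence of the entries of $X$, the formula equals $\Gamma$ on a dense open subset of $\Omega$. Lemma~\ref{lem:core} gives $N\le3(s+n)^2$, which is false for large $d$.

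\end{document}
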